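\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[body={6.5in,8.5in}]{geometry}
\usepackage{cite}

\newtheorem{theo}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ac}{\mathtt{ac}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Pte}{P_{\mathrm{te}}}
\newcommand{\Pkc}{P_{\mathrm{kc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Price of Limiting Negative Weights in\\ Black-Box Learning with Augmented Classes}
\author{Claude}
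\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{learning with augmented classes} (LAC), a classifier has to recognize classes for which it has no labeled examples. Earlier work handles arbitrary losses with an \emph{unbiased risk estimator} (URE), which gives negative weights to some loss terms, and these weights are blamed for overfitting. We ask whether they can be avoided. We consider all learners that know the mixture proportion and reach the model only through a trainer that exactly minimizes weighted sums of a given bounded loss. The negative weight on each instance is limited to $\rho$ times its positive weight, so reweighting and pseudo-labeling have $\rho=0$ and the URE has $\rho=1$. For every such loss and every $\rho$, we give an exact formula for the excess risk that can be guaranteed in the worst case over models of bounded complexity. A self-training algorithm approaches this value with a number of calls that does not depend on the model. Improving on it by a constant requires a number of calls or examples that is exponential in the log-cardinality of the model. For nontrivial losses that treat all labels alike, the value at $\rho=0$ is zero if and only if the loss is symmetric. For the square loss and the generalized cross entropy, the value is zero if and only if $\rho\ge(\sqrt5-1)/2$, and this budget suffices for every bounded loss.
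\end{abstract}

\section{Introduction}
A deployed classifier often meets categories that were absent when its training labels were collected. \emph{Learning with augmented classes} (LAC) \cite{da2014} addresses this situation. The learner receives labeled data from the known classes and unlabeled data from the test environment, and it must both classify the known classes and detect the new ones.

Zhang et al.\ \cite{zhang2020} showed that these data determine an \emph{unbiased risk estimator} (URE) for one-versus-rest losses, and Shu et al.\ \cite{shu2023} extended it to arbitrary losses. The guarantee is strong: the minimizer of the URE competes with the best predictor of any model of bounded complexity, even a misspecified one. However, the URE subtracts one loss term from another, so it rewards the model for making certain losses large. Flexible models exploit this and overfit, which has led to a series of risk corrections and penalties \cite{kiryo2017,lu2020,shu2023,wang2026}.

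Another family of methods, developed for positive-unlabeled learning, never subtracts anything. These methods assign pseudo-labels and non-negative weights to the data, call an ordinary supervised trainer, and possibly repeat \cite{liu2002,lee2003,elkan2008,ward2009,mordelet2014}. If some procedure of this kind had the guarantee of the URE, the negative weights would be an artifact of the derivation. The failure of particular procedures does not rule this out, because a learner may choose its calls adaptively and then combine and recalibrate the results in any way.

This paper settles the question for learners that know the mixture proportion and use an exact trainer for a fixed bounded loss as a black box. We give the learner a \emph{budget} $\rho\in[0,1]$, which is the largest allowed ratio of negative to positive weight on an instance. Our contributions are the following.
\begin{itemize}
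\item We define a quantity $\Delta_\rho(\theta)$ that depends only on the loss, the budget and the mixture proportion $\theta$. We give a self-training algorithm whose excess risk approaches $\Delta_\rho(\theta)$ or less on every model of bounded Rademacher complexity (Theorem~\ref{thm:upper}).
\item We prove that this is optimal in the worst case over models. No learner with $Q$ calls and $Q$ examples of each kind improves on $\Delta_\rho(\theta)$ by a constant on all models of cardinality $\mathrm{poly}(Q)$ (Theorem~\ref{thm:lower}). On such models the URE reaches any fixed accuracy with one call and $O(\log Q)$ examples.
\item We find the critical budget $\rho^\star=(\sqrt5-1)/2\approx0.618$. It gives $\Delta_\rho=0$ for every bounded loss. For smooth losses, including the generalized cross entropy used in \cite{shu2023}, no smaller budget does (Theorem~\ref{thm:golden}).
\item For nontrivial permutation-invariant losses, we show that $\Delta_0=0$ exactly when the loss is symmetric (Theorem~\ref{thm:sym}). For the clipped cross entropy, $\Delta_0(\theta)$ tends to the binary entropy of $\theta$ as the clipping is removed. This is the cost of not detecting the augmented class at all (Theorem~\ref{thm:ce}).
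\end{itemize}

\section{Preliminaries}
This section fixes the learning problem and the learners that we study.

\paragraph{Learning with augmented classes.}
Let $\cX$ be the feature space and $\cY=\{1,\dots,k,\ac\}$ the label space, where $k\ge1$ and $\ac$ stands for all augmented classes. We assume the \emph{class shift condition} \cite{zhang2020}
\begin{equation}\label{eq:shift}
\Pte=\theta \Pkc+(1-\theta)P_{\mathrm{ac}},
\end{equation}
where $\Pkc$ has labels in $\{1,\dots,k\}$, $P_{\mathrm{ac}}$ has label $\ac$, and $\theta\in(0,1)$ is known. The learner receives $n$ labeled examples from $\Pkc$ and $m$ unlabeled instances from $\Pte$, all independent.

A loss assigns a value $\cL(o,y)\in[0,1]$ to each prediction $o$ and label $y$. Other bounded losses are covered by rescaling. We call $\ell(o)=(\cL(o,y))_{y\in\cY}$ the \emph{loss vector} of $o$. Throughout, the set $\cS$ of loss vectors is assumed to be closed, and $\cC$ denotes its convex hull. We write $e_y$ for the coordinate vectors of $\mathbb{R}^{\cY}$ and put
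\[
H(u)=\min\nolimits_{v\in\cC}\ip{u}{v},\qquad u\in\mathbb{R}^{\cY}.
\]
The function $H$ is continuous, positively homogeneous and superadditive. At a probability vector it is the conditional Bayes risk.

The risk of a predictor $f$ is $R(f)=\E_{\Pte}[\cL(f(x),y)]$. A \emph{model} $\cF$ is a set of predictors. A learner with output $\widehat f$ has \emph{excess risk} $\mathcal{E}=\E[R(\widehat f)]-\inf_{f\in\cF}R(f)$. We make the usual measurability assumptions.

\paragraph{Unbiased risk estimator for LAC.}
The URE of Shu et al.\ \cite{shu2023} can be written as
\begin{equation}\label{eq:ure}
\widehat R_{\mathrm{LAC}}(f)=\frac{\theta}{n}\sum\nolimits_{i=1}^n\ip{e_{y_i}-e_{\ac}}{\ell(f(x_i))}+\frac1m\sum\nolimits_{j=1}^m\ip{e_{\ac}}{\ell(f(x'_j))},
\end{equation}
where the $x'_j$ are the unlabeled instances. On a finite model, its minimizer has excess risk $O(\sqrt{\log|\cF|/\min\{n,m\}})$. Adding a constant would make Eq.~\eqref{eq:ure} non-negative without changing the minimizer. We therefore restrict the signs of the weights, and not the value of the objective.

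\paragraph{Learners with limited negative weights.}
A \emph{trainer} for $\cF$ takes finitely many pairs $(x_i,w_i)\in\cX\times\mathbb{R}^{\cY}$ and returns some minimizer of $\sum_i\ip{w_i}{\ell(f(x_i))}$ over $f\in\cF$. For $\rho\in[0,1]$, let
\[
K_\rho=\{w\in\mathbb{R}^{\cY}:\|w_-\|_1\le\rho\|w_+\|_1\},
\]
where $w_+$ and $w_-$ are the positive and negative parts of $w$. Equivalently, $w\in K_\rho$ when $\ip{w}{z}\ge0$ for all $z\in[\rho,1]^{\cY}$. Hence $K_\rho$ is a closed convex cone, and its dual cone $K_\rho^*$ consists of the non-negative multiples of the points of $[\rho,1]^{\cY}$. At $\rho=0$, both cones are the non-negative orthant.

\begin{definition}[$\rho$-learner]
A $\rho$-learner is a randomized procedure that is given $\cL$, $\theta$ and the data, and that accesses $\cF$ only by calling a trainer with all $w_i\in K_\rho$. Its calls may be adaptive and may use any points of $\cX$. It may evaluate the returned predictors everywhere, use unlimited computation, and output a predictor outside $\cF$.
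\end{definition}

Minimizing Eq.~\eqref{eq:ure} is a $1$-learner with one call. Cost-sensitive reweighting, hard or soft pseudo-labeling, EM, bagging and post-hoc calibration are $0$-learners whenever their training step exactly minimizes the weighted loss $\cL$ over $\cF$.

\section{The Proposed Method}
We begin with the quantity $\Delta_\rho(\theta)$ and an algorithm built from it. We then show that the algorithm is optimal, find the critical budget, and treat class prior shift.

\subsection{Self-Training with Optimal Weights}\label{sec:method}
A \emph{weight tuple} $\omega=(a_1,\dots,a_k,b)\in K_\rho^{k+1}$ prescribes the weight vector $a_y$ for a labeled example of class $y$ and the weight vector $b$ for an unlabeled instance. With the normalization of Eq.~\eqref{eq:ure}, the expected objective is $\E_{\Pte}\ip{u_y}{\ell(f(x))}$, where
\[
u_y=a_y+b\quad(y\le k),\qquad u_{\ac}=b .
\]
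Thus the trainer controls the part $u_y$ of the correct weight $e_y$, and the remainder $e_y-u_y$ has to be bounded in the worst case. For a probability vector $\eta$ on $\cY$, we measure what this split loses by
\begin{equation}\label{eq:gap}
G(\eta,\omega)=H(\eta)-H\Big(\sum\nolimits_{y}\eta_yu_y\Big)-\sum\nolimits_y\eta_yH(e_y-u_y),
\qquad
\Gamma_\rho(\eta)=\inf_{\omega\in K_\rho^{k+1}}G(\eta,\omega).
\end{equation}
Superadditivity gives $\Gamma_\rho\ge0$, and the choice $\omega=0$ gives $\Gamma_\rho\le1$. The label distribution can vary over $\cX$, so we take the concave envelope
\begin{equation}\label{eq:delta}
\Delta_\rho(\theta)=\sup\Big\{\sum\nolimits_j\pi_j\Gamma_\rho(\eta^j):\ \sum\nolimits_j\pi_j\eta^j_{\ac}=1-\theta\Big\},
\end{equation}
where the supremum is over finite mixtures of probability vectors $\eta^j$ with proportions $\pi_j$. Since $0<\theta<1$, every $\eta$ occurs with positive proportion in some admissible mixture. Therefore
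\begin{equation}\label{eq:pos}
\Delta_\rho(\theta)>0\quad\Longleftrightarrow\quad\Gamma_\rho(\eta)>0\text{ for some }\eta .
\end{equation}

The function $\Gamma_\rho$ has a dual form, which explains how a good predictor can stay hidden. A \emph{mask} for $\eta$ consists of points $v\in\cC$ and $\mu_y\in\cC$, $y\in\cY$, such that
\begin{equation}\label{eq:mask}
\eta_y(\mu_y-v)\in K_\rho^*\ \ \text{for all }y\le k,\qquad \bar\mu-v\in K_\rho^*,\quad\text{where }\bar\mu=\sum\nolimits_{y\in\cY}\eta_y\mu_y .
\end{equation}
Its \emph{cost} is $\sum_y\eta_y\ip{e_y}{\mu_y}$.

\begin{lemma}\label{lem:dual}
$\Gamma_\rho(\eta)$ equals $H(\eta)$ minus the minimum cost of a mask for $\eta$.
\end{lemma}

Appendix~\ref{app:dual} contains the proof. One should think of $\mu_y$ as the mean loss vector of a good predictor on class $y$, so that the cost is its risk. Eq.~\eqref{eq:mask} says that an uninformative prediction $v$ does at least as well on every observable group of data, under every allowed weighting.

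For example, take $k=1$, $\rho=0$, $\eta=(\frac12,\frac12)$ and the square loss $(1-p_y)^2$ of a probability vector $p$. A predictor that confidently flags all augmented instances and one ninth of the known ones, and confidently accepts the rest, has $\mu_1=(\frac19,\frac89)$, $\mu_{\ac}=(1,0)$ and $\bar\mu=(\frac59,\frac49)$. Its risk is $\frac1{18}$, whereas the best constant has risk $\frac14$. Yet the constant $p_1=\frac23$ has loss vector $v=(\frac19,\frac49)$, which is at most $\mu_1$ and $\bar\mu$ in both coordinates. Hence $\Delta_0(\frac12)\ge\frac7{36}$.

Our algorithm uses a vector $\beta\in\mathbb{R}^{\cY}$ and a bounded \emph{weight rule} $\eta\mapsto\omega(\eta)\in K_\rho^{k+1}$ such that
\begin{equation}\label{eq:rule}
\E_{\Pte}[\beta_y]=\Delta_\rho(\theta),\qquad G(\eta,\omega(\eta))\le\ip{\beta}{\eta}+\varepsilon\quad\text{for all }\eta .
\end{equation}
Appendix~\ref{app:upper} constructs them from $(\cL,\rho,\theta,\varepsilon)$ alone. Algorithm~\ref{alg} maintains soft pseudo-labels $p_t(x)$, converts them into weights by this rule, and corrects them with the answer of the trainer. Steps 5--7 define functions on all of $\cX$.

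\begin{algorithm}[t]
\caption{Self-training with budget $\rho$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE weight rule $\omega(\cdot)$, vector $\beta$, number of rounds $T$, step size $\tau$.
\STATE Form $T$ disjoint batches of $n'=\lfloor n/T\rfloor$ labeled and $m'=\lfloor m/T\rfloor$ unlabeled examples. Let $p_1(x)$ be uniform on $\cY$.
\FOR{$t=1,\dots,T$}
\STATE Let $a^t_y(x)$, $b^t(x)$ and $u^t_y(x)$ be the vectors given by $\omega(p_t(x))$.
\STATE Call the trainer on batch $t$, with weights $\frac{\theta}{n'}a^t_{y_i}(x_i)$ and $\frac1{m'}b^t(x'_j)$. Let $g_t$ be its answer.
\STATE Let $h_t(x)$ be a prediction $o$ that minimizes $\ip{p_t(x)}{\ell(o)}$.
\STATE $c_t(x,y)=\cL(h_t(x),y)-\ip{u_y^t(x)}{\ell(g_t(x))}-H(e_y-u_y^t(x))-\beta_y$.
\STATE $p_{t+1}(x)_y\propto p_t(x)_y\exp(\tau c_t(x,y))$.
\ENDFOR
\STATE Output $h_t$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
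\end{algorithm}

\subsection{Theoretical Analysis}
We measure the model by a Rademacher condition of the kind used in \cite{shu2023}.

\begin{definition}[Model complexity]
The model $\cF$ has complexity at most $C_{\cF}$ if
\[
\E\Big[\sup\nolimits_{f\in\cF}\frac1N\sum\nolimits_{i=1}^N\sigma_i\cL(f(x_i),y)\Big]\le\frac{C_{\cF}}{\sqrt N}\qquad\text{for all }y\in\cY\text{ and }N\ge1,
\]
both when the $x_i$ are drawn i.i.d.\ from $\Pkc$ and when they are drawn i.i.d.\ from $\Pte$. Here the $\sigma_i$ are independent uniform signs.
\end{definition}

A finite model has complexity at most $\sqrt{2\log|\cF|}$ by Massart's lemma \cite{mohri2018}.

\begin{theo}\label{thm:upper}
Fix $\cL$, $\rho\in[0,1]$, $\theta\in(0,1)$ and $\varepsilon>0$. There are a weight rule, a vector $\beta$ and a constant $B$, depending only on these, with the following property. For every distribution satisfying Eq.~\eqref{eq:shift}, every model of complexity at most $C_{\cF}$, every trainer for it and every $T\le\min\{n,m\}$, Algorithm~\ref{alg} with $\tau=B^{-1}\sqrt{2\log(k+1)/T}$ is a $\rho$-learner with $T$ calls, and
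\begin{equation}\label{eq:upper}
\mathcal{E}\le\Delta_\rho(\theta)+\varepsilon+B\sqrt{\frac{2\log(k+1)}{T}}+2B(k+1)C_{\cF}\sqrt{2T}\Big(\frac{\theta}{\sqrt n}+\frac1{\sqrt m}\Big).
\end{equation}
\end{theo}

We prove Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}. On a finite model, it gives excess risk at most $\Delta_\rho(\theta)+3\varepsilon$ from $O(1)$ calls and $O(\log|\cF|)$ examples, with constants depending on $(\cL,\rho,\theta,\varepsilon)$. The next theorem shows that exponentially larger resources do not lower the leading term.

\begin{theo}\label{thm:lower}
Fix $\cL$, $\rho\in[0,1]$, $\theta\in(0,1)$ and $\varepsilon>0$. There is a constant $C$ such that for every sufficiently large integer $Q$, some finite feature space has the following property. For every $\rho$-learner with at most $Q$ calls and with $n,m\le Q$, there are a model with $|\cF|\le Q^C$, a trainer for it and a distribution satisfying Eq.~\eqref{eq:shift} on which
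\[
\mathcal{E}\ge\Delta_\rho(\theta)-\varepsilon .
\]
\end{theo}

The proof is in Appendix~\ref{app:lower}. The hard model consists of one good predictor, built from optimal masks, and many uninformative decoys. A mask hides the good predictor only on average, and the learner can choose very uneven weights to exploit fluctuations. The main step is to find a single family of $\mathrm{poly}(Q)$ decoys that absorbs these fluctuations for every possible call. The trainer is exact and breaks ties by a fixed order.

Together, the two theorems identify $\Delta_\rho(\theta)$ as the price of the budget $\rho$. On the same hard instances with $n=m=Q$, the URE has excess risk $O(\sqrt{\log Q/Q})$.

\subsection{The Critical Budget}
We now ask how much negative weight makes the price vanish. Let $\rho^\star=(\sqrt5-1)/2$, the positive root of $\rho^2+\rho=1$. Consider the weight rule
\begin{equation}\label{eq:golden}
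b=e_{\ac}-\kappa\eta,\qquad a_y=e_y-b,\qquad\text{where }\kappa=\frac{\rho^\star}{1-\eta_{\ac}+\rho^\star\eta_{\ac}} .
\end{equation}
It does not depend on the loss. The choice $\kappa=0$ would give the URE, and a positive $\kappa$ moves part of the negative weight from the labeled data to the unlabeled data.

Call the loss \emph{smooth} if, for each probability vector $\eta$ with positive entries, some minimizer of $\ip{\eta}{\cdot}$ over $\cC$ minimizes $\ip{u}{\cdot}$ over $\cC$ only when $u$ is a non-negative multiple of $\eta$. Geometrically, $\cC$ has a unique supporting half-space at that point.

\begin{theo}\label{thm:golden}
Let $k\ge1$ and $\theta\in(0,1)$.
\begin{enumerate}
\item[(i)] For every loss and every $\rho\ge\rho^\star$, we have $\Delta_\rho(\theta)=0$. With the rule in Eq.~\eqref{eq:golden} and $\beta=0$, Eq.~\eqref{eq:upper} holds with $\varepsilon=0$ and $B=2$.
\item[(ii)] For every smooth loss and every $\rho<\rho^\star$, we have $\Delta_\rho(\theta)>0$.
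\item[(iii)] When the predictions are all probability vectors $p$, the square loss $\frac12\|p-e_y\|_2^2$ and the rescaled generalized cross entropy $1-p_y^{\,q}$ with $0<q<1$ \cite{gce2018} are smooth.
\end{enumerate}
\end{theo}

Appendix~\ref{app:golden} gives the proof. So the URE uses a larger budget than necessary, but for smooth losses about $61.8\%$ of it is needed, whatever the number of classes and the mixture proportion. With $T\approx\sqrt{\min\{n,m\}}$, part (i) gives the rate $\min\{n,m\}^{-1/4}$. This is slower than the rate of the URE, and we do not claim that it is optimal.

\subsection{Handling Class Prior Shift}
The proportions of the known classes may also change at test time \cite{zhang2020,shu2023}. Suppose that $\Pte=\sum_{y\in\cY}\vartheta_yP_y$, where $P_y$ is the distribution of class $y$ and the priors $\vartheta_y$ are known and positive. The learner receives $n$ examples of each known class and $m$ unlabeled instances. Define
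\[
\Delta^{\mathrm{shift}}_\rho(\vartheta)=\sup\Big\{\sum\nolimits_j\pi_j\Gamma_\rho(\eta^j):\ \sum\nolimits_j\pi_j\eta^j=\vartheta\Big\}.
\]

\begin{theo}\label{thm:shift}
In this setting, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\Delta^{\mathrm{shift}}_\rho(\vartheta)$ in place of $\Delta_\rho(\theta)$, with $\theta=1-\vartheta_{\ac}$, and with constants depending on $\vartheta$. Here the complexity bound is assumed under $P_1,\dots,P_k$ and $\Pte$, and each batch of Algorithm~\ref{alg} contains $n'$ examples of each known class $y$, with $\vartheta_y/n'$ in place of $\theta/n'$. Moreover, $\Delta^{\mathrm{shift}}_\rho(\vartheta)>0$ if and only if $\Delta_\rho(\theta)>0$.
\end{theo}

The required changes to the proofs are listed in Appendix~\ref{app:shift}. In particular, a known prior shift does not move the critical budget.

\section{Consequences for Non-Negative Weights}
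In this section we evaluate the price at $\rho=0$, which is the case of ordinary reweighting and pseudo-labeling.

\subsection{Results for Common Losses}
\paragraph{Which losses allow non-negative weights.}
A loss is \emph{permutation-invariant} if $\cS$ is invariant under permutations of the $k+1$ labels, as holds for the standard multi-class losses. It is \emph{nontrivial} if no single prediction is optimal for all labels at once. It is \emph{symmetric} if $\sum_y\cL(o,y)$ does not depend on $o$, as holds for the zero-one loss and the mean absolute error.

\begin{theo}\label{thm:sym}
Let the loss be permutation-invariant and nontrivial, and let $\theta\in(0,1)$. Then $\Delta_0(\theta)=0$ if and only if the loss is symmetric.
\end{theo}

The proof appears in Appendix~\ref{app:sym}. Sufficiency is the known observation that symmetry lets one rewrite the URE with non-negative weights \cite{plessis2014}. The new part is necessity. By Theorem~\ref{thm:lower}, when that rewriting is unavailable, no adaptive pseudo-labeling scheme with subexponential resources recovers the guarantee of the URE on all models.

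\paragraph{Cross entropy.}
Let $\cL(p,y)=-\log p_y$ on the probability vectors whose entries are all at least $e^{-M}$. We state the price in the original units of this loss.

\begin{theo}\label{thm:ce}
For fixed $k\ge1$ and $\theta\in(0,1)$, the clipped cross entropy satisfies
\[
\lim\nolimits_{M\to\infty}\Delta_0(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta).
\]
\end{theo}

We prove this in Appendix~\ref{app:ce}. In the corresponding hard instances, the model contains a predictor whose risk is close to zero. A $0$-learner with the resources of Theorem~\ref{thm:lower} nevertheless does essentially no better than assigning probability $1-\theta$ to $\ac$ everywhere.

\subsection{Further Analysis}
\paragraph{Role of the model.}
Theorem~\ref{thm:lower} concerns the worst case over models, and structured models can be easier. For the cross entropy, convexity of the model removes the obstruction. This follows from the Bregman proximal point method \cite{chen1993}; see Appendix~\ref{app:convex}.

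\begin{proposition}\label{prop:convex}
Let $\cL$ be the softmax cross entropy, and let $\cF$ be a convex set of score functions whose softmax probabilities are all at least $\iota>0$. A $0$-learner with $T+1$ calls finds $f\in\cF$ such that $\widehat R_{\mathrm{LAC}}(f)\le\inf_{\cF}\widehat R_{\mathrm{LAC}}+2\log(1/\iota)/(\iota T)$.
\end{proposition}

\paragraph{Relation to the risk penalty.}
Let $\widehat R_{\mathrm{PAC}}$ be the sum of the terms of Eq.~\eqref{eq:ure} that involve $e_{\ac}$. Shu et al.\ \cite{shu2023} add the penalty $\lambda(-\widehat R_{\mathrm{PAC}})_+^t$ to the URE. For $t>1$, the gradient of their objective is that of a weighted objective with $a_y=e_y-\gamma e_{\ac}$ and $b=\gamma e_{\ac}$, where $\gamma=1-\lambda t(-\widehat R_{\mathrm{PAC}})_+^{t-1}$. As long as $\gamma\ge0$, the penalty thus lowers the budget from $1$ to $\gamma$ in response to the data.

\paragraph{Scope of the lower bound.}
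Minimizing a penalized objective is not a trainer call, so Theorem~\ref{thm:lower} does not apply to it. Neither does it apply to methods that inspect the parameters of the model or train with a different loss, such as forward correction \cite{patrini2017}. The hard models are constructed for the proof, and we make no claim about a particular network architecture.

\section{Related Work}
Three lines of research are close to our results.

\paragraph{Unbiased and corrected risk estimators.}
The UREs for LAC \cite{zhang2020,shu2023} build on risk rewriting for noisy labels and positive-unlabeled data \cite{natarajan2013,plessis2014,rooyen2015}. Corrected estimators are known to remain consistent under suitable conditions \cite{kiryo2017,lu2020}; see \cite{wang2026} for a recent account. Mansouri and Ben-David \cite{mansouri2025} give nearly matching sample bounds for positive-unlabeled learning with the zero-one loss. These works study particular estimators or the number of examples. To our knowledge, the necessity of negative weights for adaptive learners has not been characterized before.

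\paragraph{Symmetric losses.}
Symmetry is known to make risk minimization robust to corrupted labels \cite{plessis2014,ghosh2015,unhinged2015,charoenphakdee2019}, and \cite{unhinged2015} also gives a converse for a strong form of robustness. Long and Servedio \cite{long2010} showed that label noise defeats convex potential boosters. These negative results concern the minimization of a prescribed objective. Theorems~\ref{thm:lower} and~\ref{thm:sym} cover adaptive sequences of weighted objectives together with arbitrary post-processing.

\paragraph{Learning with optimization oracles.}
Hazan and Koren \cite{hazan2016} proved lower bounds polynomial in the cardinality of the class for online learning with an optimization oracle. Theorem~\ref{thm:lower} is a bound of this type for i.i.d.\ data, and it is caused by the signs of the weights. The analysis of Algorithm~\ref{alg} compares true labels with labels drawn from the current predictor. We borrow this idea from multicalibration and loss outcome indistinguishability \cite{hebert2018,gopalan2023}; see \cite{casacuberta2026} for a recent oracle reduction in that line. Our decoy construction adapts the split into large and small coefficients from \cite{montgomery1990} and the use of VC theory for random polytopes from \cite{guedon2022}.

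\section{Conclusion}
We determined the worst-case price of limiting negative weights in LAC, for bounded losses, known class proportions and black-box access to an exact trainer. Among nontrivial permutation-invariant losses, only the symmetric ones can do without negative weights. For smooth losses, the budget $(\sqrt5-1)/2$ is necessary and sufficient. Two questions remain open: whether the statistical rate of the URE can be attained at this budget, and which non-convex models allow a smaller one.

\begin{thebibliography}{99}\small
\bibitem{da2014} Q.~Da, Y.~Yu, and Z.-H. Zhou, ``Learning with augmented class by exploiting unlabeled data,'' in \emph{AAAI}, 2014.
\bibitem{zhang2020} Y.-J. Zhang, P.~Zhao, L.~Ma, and Z.-H. Zhou, ``An unbiased risk estimator for learning with augmented classes,'' in \emph{NeurIPS}, 2020.
\bibitem{shu2023} S.~Shu, S.~He, H.~Wang, H.~Wei, T.~Xiang, and L.~Feng, ``A generalized unbiased risk estimator for learning with augmented classes,'' in \emph{AAAI}, 2023. arXiv:2306.06894.
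\bibitem{kiryo2017} R.~Kiryo, G.~Niu, M.~C. du~Plessis, and M.~Sugiyama, ``Positive-unlabeled learning with non-negative risk estimator,'' in \emph{NeurIPS}, 2017.
\bibitem{lu2020} N.~Lu, T.~Zhang, G.~Niu, and M.~Sugiyama, ``Mitigating overfitting in supervised classification from two unlabeled datasets: A consistent risk correction approach,'' in \emph{AISTATS}, 2020.
\bibitem{wang2026} W.~Wang, G.~Niu, and M.~Sugiyama, ``Recent advances in weakly supervised learning: New supervision paradigms, assumption relaxations, and practical solutions,'' arXiv:2608.06896, 2026.
\bibitem{liu2002} B.~Liu, W.~S. Lee, P.~S. Yu, and X.~Li, ``Partially supervised classification of text documents,'' in \emph{ICML}, 2002.
\bibitem{lee2003} W.~S. Lee and B.~Liu, ``Learning with positive and unlabeled examples using weighted logistic regression,'' in \emph{ICML}, 2003.
\bibitem{elkan2008} C.~Elkan and K.~Noto, ``Learning classifiers from only positive and unlabeled data,'' in \emph{KDD}, 2008.
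\bibitem{ward2009} G.~Ward, T.~Hastie, S.~Barry, J.~Elith, and J.~R. Leathwick, ``Presence-only data and the EM algorithm,'' \emph{Biometrics}, vol.~65, 2009.
\bibitem{mordelet2014} F.~Mordelet and J.-P. Vert, ``A bagging SVM to learn from positive and unlabeled examples,'' \emph{Pattern Recognition Letters}, vol.~37, 2014.
\bibitem{mohri2018} M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar, \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem{gce2018} Z.~Zhang and M.~R. Sabuncu, ``Generalized cross entropy loss for training deep neural networks with noisy labels,'' in \emph{NeurIPS}, 2018.
\bibitem{plessis2014} M.~C. du~Plessis, G.~Niu, and M.~Sugiyama, ``Analysis of learning from positive and unlabeled data,'' in \emph{NeurIPS}, 2014.
\bibitem{chen1993} G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM Journal on Optimization}, vol.~3, 1993.
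\bibitem{patrini2017} G.~Patrini, A.~Rozza, A.~K. Menon, R.~Nock, and L.~Qu, ``Making deep neural networks robust to label noise: A loss correction approach,'' in \emph{CVPR}, 2017.
\bibitem{natarajan2013} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari, ``Learning with noisy labels,'' in \emph{NeurIPS}, 2013.
\bibitem{rooyen2015} B.~van Rooyen and R.~C. Williamson, ``Learning in the presence of corruption,'' arXiv:1504.00091, 2015.
\bibitem{mansouri2025} F.~Mansouri and S.~Ben-David, ``Learning from positive and unlabeled examples: Finite size sample bounds,'' arXiv:2507.07354, 2025.
\bibitem{ghosh2015} A.~Ghosh, N.~Manwani, and P.~S. Sastry, ``Making risk minimization tolerant to label noise,'' \emph{Neurocomputing}, vol.~160, 2015.
\bibitem{unhinged2015} B.~van Rooyen, A.~K. Menon, and R.~C. Williamson, ``Learning with symmetric label noise: The importance of being unhinged,'' in \emph{NeurIPS}, 2015.
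\bibitem{charoenphakdee2019} N.~Charoenphakdee, J.~Lee, and M.~Sugiyama, ``On symmetric losses for learning from corrupted labels,'' in \emph{ICML}, 2019.
\bibitem{long2010} P.~M. Long and R.~A. Servedio, ``Random classification noise defeats all convex potential boosters,'' \emph{Machine Learning}, vol.~78, 2010.
\bibitem{hazan2016} E.~Hazan and T.~Koren, ``The computational power of optimization in online learning,'' in \emph{STOC}, 2016.
\bibitem{hebert2018} \'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum, ``Multicalibration: Calibration for the (computationally-identifiable) masses,'' in \emph{ICML}, 2018.
\bibitem{gopalan2023} P.~Gopalan, L.~Hu, M.~P. Kim, O.~Reingold, and U.~Wieder, ``Loss minimization through the lens of outcome indistinguishability,'' in \emph{ITCS}, 2023.
\bibitem{casacuberta2026} S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala, ``Agnostic learning by imitating,'' arXiv:2611.05346, 2026.
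\bibitem{montgomery1990} S.~J. Montgomery-Smith, ``The distribution of Rademacher sums,'' \emph{Proceedings of the AMS}, vol.~109, 1990.
\bibitem{guedon2022} O.~Gu\'edon, F.~Krahmer, C.~K\"ummerle, S.~Mendelson, and H.~Rauhut, ``On the geometry of polytopes generated by heavy-tailed random vectors,'' \emph{Communications in Contemporary Mathematics}, vol.~24, 2022.
\bibitem{sion1958} M.~Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol.~8, 1958.
\bibitem{cbl2006} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{haussler1987} D.~Haussler and E.~Welzl, ``$\varepsilon$-nets and simplex range queries,'' \emph{Discrete \& Computational Geometry}, vol.~2, 1987.
\bibitem{blumer1989} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{Journal of the ACM}, vol.~36, 1989.
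\end{thebibliography}

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
For $(v,\mu)\in\cC^{k+2}$ and $\omega\in K_\rho^{k+1}$, let
\begin{align*}
\Lambda(v,\mu;\omega)&=\sum\nolimits_y\eta_y\big(\ip{u_y}{v}+\ip{e_y-u_y}{\mu_y}\big)\\
&=\sum\nolimits_y\eta_y\ip{e_y}{\mu_y}-\sum\nolimits_{y\le k}\ip{a_y}{\eta_y(\mu_y-v)}-\ip{b}{\bar\mu-v}.
\end{align*}
By the first line, $\min_{v,\mu}\Lambda=H(\eta)-G(\eta,\omega)$. By the second line, $\sup_\omega\Lambda$ is the cost of $(v,\mu)$ if it is a mask, and is $+\infty$ otherwise. Masks exist, since we can take all $\mu_y=v$, and they form a compact set. The function $\Lambda$ is affine in each of its two arguments, both domains are convex, and $\cC^{k+2}$ is compact. Sion's theorem \cite{sion1958} gives $\sup_\omega\min_{v,\mu}\Lambda=\min_{v,\mu}\sup_\omega\Lambda$, which is the claim.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
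\paragraph{The weight rule.}
Eq.~\eqref{eq:delta} defines a bounded function $\Delta_\rho$ on $[0,1]$. It is concave, because a mixture of finite mixtures is a finite mixture. As $\theta$ is an interior point, there is an affine function $A\ge\Delta_\rho$ with $A(\theta)=\Delta_\rho(\theta)$. Put $\beta_y=A(1)$ for $y\le k$ and $\beta_{\ac}=A(0)$. Then $\E_{\Pte}[\beta_y]=\Delta_\rho(\theta)$, and $\ip{\beta}{\eta}=A(1-\eta_{\ac})\ge\Gamma_\rho(\eta)$ for every $\eta$.

The sets $\{\eta:G(\eta,\omega)<\ip{\beta}{\eta}+\varepsilon\}$, indexed by $\omega\in K_\rho^{k+1}$, are therefore an open cover of the simplex. Choose a finite subcover, and let $\omega(\eta)$ be the first tuple whose set contains $\eta$. This rule satisfies Eq.~\eqref{eq:rule} and takes finitely many values. So some constant $B$, independent of the model and the data, bounds $|c_t(x,y)|$ and the absolute values of all entries of $a_y^t(x)$ and $b^t(x)$. The rest of the proof uses only Eq.~\eqref{eq:rule} and this bound.

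\paragraph{A pointwise bound.}
Fix $x$ and write $p=p_t(x)$. We have $\ip{p}{\ell(h_t(x))}=H(p)$, and $\ip{u}{\ell(g_t(x))}\ge H(u)$ for $u=\sum_yp_yu_y^t(x)$. Hence
\[
\sum\nolimits_yp_y\,c_t(x,y)\le G(p,\omega(p))-\ip{\beta}{p}\le\varepsilon .
\]
We now apply the standard analysis of exponential weights \cite{cbl2006}. By Hoeffding's lemma, the normalizing constant in Step 7 is at most $\exp(\tau\varepsilon+\tau^2B^2/2)$. Since $p_{T+1}(x)_y\le1$ and $p_1(x)_y=1/(k+1)$, every pair $(x,y)$ satisfies
\begin{equation}\label{eq:hedge}
\frac1T\sum\nolimits_{t=1}^Tc_t(x,y)\le\varepsilon+\frac{\log(k+1)}{\tau T}+\frac{\tau B^2}{2}=\varepsilon+B\sqrt{\frac{2\log(k+1)}T}.
\end{equation}

\paragraph{From the pointwise bound to the risk.}
Fix $f\in\cF$ and let $W_t(f)=\E_{\Pte}\ip{u_y^t(x)}{\ell(f(x))}$. Then
\[
R(f)-W_t(f)=\E_{\Pte}\ip{e_y-u^t_y(x)}{\ell(f(x))}\ge\E_{\Pte}H(e_y-u_y^t(x)).
\]
Also, $\E_{\Pte}[c_t]=R(h_t)-W_t(g_t)-\E_{\Pte}H(e_y-u_y^t(x))-\Delta_\rho(\theta)$. Combining the two relations gives
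\begin{equation}\label{eq:round}
R(h_t)-R(f)\le\Delta_\rho(\theta)+\E_{\Pte}[c_t]+W_t(g_t)-W_t(f).
\end{equation}

Let $\widehat W_t$ be the objective of call $t$, and condition on the earlier batches. The weight functions are then fixed, and Eq.~\eqref{eq:shift} shows that $\widehat W_t$ is unbiased for $W_t$. Because $\widehat W_t(g_t)\le\widehat W_t(f)$,
\[
\E[W_t(g_t)-W_t(f)]\le\E\sup\nolimits_{g\in\cF}\big(W_t(g)-\widehat W_t(g)\big)\le2B(k+1)C_{\cF}\Big(\frac{\theta}{\sqrt{n'}}+\frac1{\sqrt{m'}}\Big).
\]
For the last step, treat the two samples and the $k+1$ coordinates of $\ell$ separately, symmetrize, and remove the weights by the contraction lemma \cite{mohri2018}. Given the sample, these weights are fixed numbers in $[-B,B]$.

Finally, average Eq.~\eqref{eq:round} over $t$ and take expectations. Using Eq.~\eqref{eq:hedge}, $n'\ge n/(2T)$ and $m'\ge m/(2T)$, and taking the infimum over $f$, we obtain Eq.~\eqref{eq:upper}.\qed

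\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We fix one prediction for each loss vector and identify predictors with maps $\cX\to\cS$. For finite $\cX$ and $w=(w_x)_{x\in\cX}$, we write $\ip{w}{g}=\sum_x\ip{w_x}{g(x)}$.

We use the $\varepsilon$-net theorem \cite{haussler1987,blumer1989} in the following form. For a probability measure $\nu$ on a finite subset of $\mathbb{R}^d$ and $\alpha\in(0,\frac12]$, there is a set of $O(d\alpha^{-1}\log\alpha^{-1})$ points of that subset which meets every closed half-space of measure at least $\alpha$.

\begin{lemma}[Decoys]\label{lem:decoy}
Let $\cX$ and $\cS_0\subset\cS$ be finite. For each $x$, let $\nu_x$ be a distribution on $\cS_0$ with mean $v_x$ that gives mass at least $\delta>0$ to every point. Let $D\ge2/\delta^2$. There is a set $\cG\subset\cS_0^{\cX}$ of size $O((k+1)|\cX|e^{2D/\delta})$ with the following property. For every $w$, and every random $F\in\cS_0^{\cX}$ with independent values such that $\E\ip{w_x}{F(x)}\ge\ip{w_x}{v_x}$ for all $x$,
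\[
\PP\Big(\ip{w}{F}<\min\nolimits_{g\in\cG}\ip{w}{g}\Big)\le e^{-\delta^2D/2}.
\]
\end{lemma}

\begin{proof}
Let $\cG$ be a net for $\nu=\bigotimes_x\nu_x$ with $\alpha=\frac14e^{-D/\delta}$. It has the stated size and does not depend on $w$ or $F$. Given $w$, define
\[
\phi_x(s)=\ip{w_x}{s}-\min_{s'\in\cS_0}\ip{w_x}{s'},\qquad r_x=\max_{s\in\cS_0}\phi_x(s),\qquad\Phi(g)=\sum\nolimits_x\phi_x(g(x)).
\]
The function $\Phi$ is non-negative and differs from $\ip{w}{\cdot}$ by a constant. With $\bar\phi_x=\E_{\nu_x}[\phi_x]$, the assumptions give $\E\phi_x(F(x))\ge\bar\phi_x\ge\delta r_x$.

Suppose that at most $D$ of the $r_x$ are nonzero. Then $\nu(\Phi\le0)\ge\delta^D\ge\alpha$, so some $g\in\cG$ has $\Phi(g)=0$, and the probability in question is zero.

Otherwise, by continuity, there is $\lambda>0$ such that the numbers $t_x=\min\{\lambda r_x,1\}$ satisfy $\sum_xt_x^2=D$. Let $\nu'_x$ be the mixture of $\nu_x$, with proportion $1-t_x$, and a point mass at a zero of $\phi_x$, with proportion $t_x$. Draw $g'$ from $\nu'=\bigotimes_x\nu'_x$ and set
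\[
Z=\sum\nolimits_x\frac{\phi_x(F(x))}{\max\{1,\lambda r_x\}}\le\Phi(F),\qquad Z'=\Phi(g').
\]
Both are sums of independent terms, and in both the term of $x$ lies in $[0,t_x/\lambda]$. For $Z'$ this holds because the term vanishes when $t_x=1$.

We compare the two means term by term. If $t_x<1$, the difference is at least $t_x\bar\phi_x\ge\delta t_x^2/\lambda$. If $t_x=1$, it is at least $\bar\phi_x/(\lambda r_x)\ge\delta/\lambda$. Thus $\E Z-\E Z'\ge\delta D/\lambda$. Put $z_0=\E Z'+\delta D/(2\lambda)$. Hoeffding's inequality yields
\[
\PP(Z\le z_0)\le e^{-\delta^2D/2},\qquad\PP(Z'>z_0)\le e^{-\delta^2D/2}\le\tfrac12 .
\]
Next, $\sum_s\nu'_x(s)^2/\nu_x(s)\le1+t_x^2/\delta$. The Cauchy--Schwarz inequality therefore gives
\[
\tfrac14\le\nu'(\Phi\le z_0)^2\le\nu(\Phi\le z_0)\prod\nolimits_x(1+t_x^2/\delta)\le\nu(\Phi\le z_0)\,e^{D/\delta}.
\]
So some $g\in\cG$ has $\Phi(g)\le z_0$. For $F$ to beat this $g$ we need $Z<z_0$, which has probability at most $e^{-\delta^2D/2}$.
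\end{proof}

We now prove the theorem. Assume $\varepsilon\le1$. Constants in $O(\cdot)$ depend only on $(\cL,\rho,\theta,\varepsilon)$.

\paragraph{Step 1: choosing the masks.}
Take a mixture $(\pi_j,\eta^j)_{j\le J}$ in Eq.~\eqref{eq:delta} whose value is at least $\Delta_\rho(\theta)-\varepsilon/4$. For each $j$, take a mask $(v^j,\mu^j)$ for $\eta^j$ of minimum cost. Each of the finitely many points $v^j$ and $\mu_y^j$ is the mean of a distribution on a common finite set $\cS_0\subset\cS$.

Mix each of these distributions with the uniform distribution on $\cS_0$, giving the latter proportion $\varepsilon/4$, and keep the same names for the new means. The differences in Eq.~\eqref{eq:mask} are multiplied by $1-\varepsilon/4$, so we still have masks. Their costs rise by at most $\varepsilon/4$. Every point of $\cS_0$ now has mass at least $\delta=\varepsilon/(4|\cS_0|)$, and Lemma~\ref{lem:dual} gives
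\begin{equation}\label{eq:value}
\sum\nolimits_j\pi_j\Big(H(\eta^j)-\sum\nolimits_y\eta_y^j\ip{e_y}{\mu_y^j}\Big)\ge\Delta_\rho(\theta)-\varepsilon/2 .
\end{equation}

\paragraph{Step 2: a random problem.}
Let $\cX$ consist of $J$ cells with $U=Q^8$ points each. For $x$ in cell $j$, let $\nu_x$ be the distribution chosen for $v^j$. Lemma~\ref{lem:decoy} with $D=4\delta^{-2}\log Q$ gives a fixed set $\cG$ of size $O(Q^{8+8/\delta^3})$, and its probability bound is $Q^{-2}$.

Independently for each $x$ in cell $j$, draw a hidden label $Y(x)\sim\eta^j$, and then draw $F(x)$ from the distribution chosen for $\mu^j_{Y(x)}$. The model is $\cF=\cG\cup\{F\}$, so $|\cF|\le Q^C$ for a constant $C$. The trainer returns the first minimizer in a fixed ordering of $\cG$ followed by $F$.

To draw from $\Pte$, choose $j\sim\pi$ and $y\sim\eta^j$. Then choose $x$ uniformly among the $U_{jy}$ points of cell $j$ with hidden label $y$, or uniformly in the cell if $U_{jy}=0$. The label $\ac$ has probability exactly $1-\theta$. So Eq.~\eqref{eq:shift} holds, with $\Pkc$ the conditional distribution given $y\ne\ac$.

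\paragraph{Step 3: making the hidden values independent.}
List the labeled examples, the unlabeled examples with their unobserved labels, and one test example as $(x_i,y_i)$, $i\le N$. Here $N=n+m+1=O(Q)$. Let $j_i$ be the cell of $x_i$, and let $\PP$ be the joint law of these examples, $Y$ and $F$. The pairs $(j_i,y_i)$ are independent of $Y$.

Define a second law $\PP'$ as follows. Draw the pairs $(j_i,y_i)$ as before. Draw $x_i$ uniformly from cell $j_i$, without replacement. Set $Y(x_i)=y_i$, and draw the other hidden labels independently from the vectors $\eta^j$ of their cells. Then draw $F$ given $Y$ as before.

Let $E$ be the event that the $x_i$ are distinct and $U_{jy}\ge(1-Q^{-2})U\eta_y^j$ for all $j$ and $y$. By Chebyshev's inequality, the second condition fails with $\PP$-probability $O(Q^4/U)$. When it holds, two $x_i$ coincide with probability $O(N^2/U)$. For each outcome in $E$ with positive $\PP$-probability, the ratio of its $\PP'$-probability to its $\PP$-probability is at least
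\[
\prod\nolimits_{i=1}^N\frac{U_{j_iy_i}}{U\eta^{j_i}_{y_i}}\ge1-NQ^{-2}.
\]
Hence $\PP$ and $\PP'$ are at total variation distance $O(1/Q)$.

\paragraph{Step 4: the trainer does not reveal $F$.}
Work under $\PP'$. Condition on the data seen by the learner, its random seed and the test instance. Outside the labeled sample, the hidden labels are then independent, with law $\eta^j$ in cell $j$. Consequently the values $F(x)$ are independent. Their mean in cell $j$ is $\mu^j_y$ at a labeled example of class $y$, in which case $\eta_y^j>0$, and is $\bar\mu^j$ at every other point. By Eq.~\eqref{eq:mask}, the conditional mean of $F(x)-v^j$ always lies in $K_\rho^*$.

Consider the auxiliary run in which every call is answered by the first minimizer in $\cG$. Its calls are fixed by the conditioning. After adding up the weights placed on the same point, each call has $w_x\in K_\rho$ for all $x$, because $K_\rho$ is a convex cone. So Lemma~\ref{lem:decoy} applies to each call. With probability at least $1-Q\cdot Q^{-2}$, the predictor $F$ strictly beats $\cG$ on none of them. On that event the actual run coincides with the auxiliary run, by induction on the calls.

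\paragraph{Step 5: comparing the risks.}
Under the same conditioning, the prediction of the auxiliary run at the test instance is fixed, while the test label has law $\eta^j$. Its expected loss is thus at least $H(\eta^j)$. The expected test loss of $F$ is $\sum_y\eta_y^j\ip{e_y}{\mu_y^j}$. Losses lie in $[0,1]$, so Steps 3 and 4 and Eq.~\eqref{eq:value} give, under $\PP$,
\[
\E\big[R(\widehat f)-R(F)\big]\ge\Delta_\rho(\theta)-\varepsilon/2-O(1/Q).
\]
For large $Q$ this is at least $\Delta_\rho(\theta)-\varepsilon$. Some realization of $(Y,F)$ attains at least the average, and $F\in\cF$, so the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:golden}}\label{app:golden}
Write $s=1-\eta_{\ac}$, and list the coordinate $\ac$ last.

\paragraph{Part (i).}
In Eq.~\eqref{eq:golden} we have $0<\kappa\le1$. Put $\alpha=1-\kappa\eta_{\ac}=s/(s+\rho^\star\eta_{\ac})\in[0,1]$, so that $\kappa s=\rho^\star\alpha$. The vector $b$ has positive mass $\alpha$ and negative mass $\rho^\star\alpha$, so $b\in K_{\rho^\star}$. The vector $a_y$ has negative mass $\alpha$ and positive mass $1+\rho^\star\alpha$. It lies in $K_{\rho^\star}$ because $\alpha(1-(\rho^\star)^2)=\alpha\rho^\star\le\rho^\star$.

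Here $u_y=e_y$ for $y\le k$ and $e_{\ac}-u_{\ac}=\kappa\eta$, so $\sum_y\eta_yu_y=\alpha\eta$. By homogeneity,
\[
G(\eta,\omega(\eta))=H(\eta)-\alpha H(\eta)-\kappa\eta_{\ac}H(\eta)=0 .
\]
Thus $\Delta_\rho(\theta)=0$, and Eq.~\eqref{eq:rule} holds with $\beta=0$ and $\varepsilon=0$. All weight entries lie in $[-1,2]$. So does
\[
c_t(x,y)=\cL(h_t(x),y)-\cL(g_t(x),y)+\mathbf{1}\{y=\ac\}\,\kappa\big(\ip{p_t(x)}{\ell(g_t(x))}-H(p_t(x))\big).
\]
Appendix~\ref{app:upper} therefore applies with $B=2$.

\paragraph{Part (ii).}
Let $\eta$ have positive entries, and let $v$ be the minimizer given by smoothness. The convex cone generated by $\cC-v$ has dual cone $\{t\eta:t\ge0\}$, so its closure is the half-space $\{\ip{\eta}{\cdot}\ge0\}$. A convex set contains the interior of its closure. Hence $v+\xi z\in\cC$ for all small $\xi>0$ whenever $\ip{\eta}{z}>0$. Take
\[
z=(\rho,\dots,\rho,1),\qquad\bar z=\rho^\star(1,\dots,1,\rho),\qquad z'=(\bar z-sz)/\eta_{\ac}.
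\]
Both $z$ and $\bar z$ lie in $K_\rho^*$, and $\ip{\eta}{z}>0$. As $\eta_{\ac}\to0$,
\begin{align*}
\eta_{\ac}\ip{\eta}{z'}&=\rho^\star(s+\rho\eta_{\ac})-s(\rho s+\eta_{\ac})\ \longrightarrow\ \rho^\star-\rho>0,\\
s\rho+\eta_{\ac}z'_{\ac}&=s\rho+\rho^\star\rho-s\ \longrightarrow\ \rho(1+\rho^\star)-1<0,
\end{align*}
where we used $\rho<\rho^\star$ and $\rho^\star(1+\rho^\star)=1$.

Fix $\eta$ with $\eta_{\ac}$ so small that both expressions have the signs of their limits. For small $\xi>0$, the points $\mu_y=v+\xi z$ ($y\le k$) and $\mu_{\ac}=v+\xi z'$ lie in $\cC$. They form a mask with $v$, since $\bar\mu-v=\xi\bar z$. Its cost is $H(\eta)+\xi(s\rho+\eta_{\ac}z'_{\ac})<H(\eta)$. Lemma~\ref{lem:dual} and Eq.~\eqref{eq:pos} give $\Delta_\rho(\theta)>0$.

\paragraph{Part (iii).}
For $\eta$ with positive entries, the optimal prediction is $p=\eta$ for the square loss and $p_y\propto\eta_y^{1/(1-q)}$ for the generalized cross entropy. Both lie in the relative interior of the simplex. Suppose that this $p$ also minimizes $\ip{u}{\ell(\cdot)}$. Then the gradient at $p$ is a multiple of the all-ones vector.

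For the square loss, the gradient $(\sum_yu_y)p-u$ has coordinate sum zero, so it vanishes. For the generalized cross entropy, the condition says that $u_yp_y^{q-1}$ does not depend on $y$. In both cases $u$ is a multiple of $\eta$. The multiple is not negative, because $\ip{\eta}{\ell(\cdot)}$ is not constant.\qed

\section{Proof of Theorem~\ref{thm:shift}}\label{app:shift}
The function $\Delta_\rho^{\mathrm{shift}}$ is bounded and concave on the simplex, and it is at least $\Gamma_\rho$. At the interior point $\vartheta$ it has a supporting affine function, which we write as $\ip{\beta}{\cdot}$. Then $\E_{\Pte}[\beta_y]=\Delta_\rho^{\mathrm{shift}}(\vartheta)$ and $\ip{\beta}{\eta}\ge\Gamma_\rho(\eta)$. The objective of each call is again unbiased for $W_t$. The errors of the $k$ labeled samples add up to the former labeled term, because $\sum_{y\le k}\vartheta_y=\theta$. The rest of Appendix~\ref{app:upper} is unchanged.

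In Appendix~\ref{app:lower}, choose the mixture with $\sum_j\pi_j\eta^j=\vartheta$, so that $\Pte$ has exactly the required priors. A labeled example of class $y$ now falls in cell $j$ with probability $\pi_j\eta_y^j/\vartheta_y$, and $N=kn+m+1=O(Q)$. The pairs $(j_i,y_i)$ are still independent of $Y$ and satisfy $\eta_{y_i}^{j_i}>0$. Steps 3--5 use nothing else about the labeled sample.

Finally, since $\vartheta$ is interior, every $\eta$ occurs with positive proportion in a mixture with mean $\vartheta$. So Eq.~\eqref{eq:pos} also holds for $\Delta_\rho^{\mathrm{shift}}(\vartheta)$.\qed

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
Suppose that the loss is symmetric. A non-negative difference of two points of $\cC$ then has coordinate sum zero, so it vanishes. In any mask, this forces $\bar\mu=v$ and $\eta_y(\mu_y-v)=0$ for $y\le k$, and hence also $\eta_{\ac}(\mu_{\ac}-v)=0$. The cost is $\ip{\eta}{v}\ge H(\eta)$, so $\Gamma_0\equiv0$.

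Now suppose that the loss is not symmetric. Consider the compact convex set
\[
\cC_2=\{(\alpha,\gamma):(\alpha,\dots,\alpha,\gamma)\in\cC\},
\]
whose points we identify with the corresponding points of $\cC$. Averaging over permutations of the known labels maps $\cC$ onto $\cC_2$. This map preserves $\ip{\eta}{\cdot}$ whenever $\eta_1=\dots=\eta_k$. Averaging over all permutations maps $\cC$ into the diagonal of $\cC_2$.

No point $(\alpha,\gamma)$ of $\cC_2$ minimizes both coordinates. If one did, $\gamma$ would be the minimum over $\cC$ of the last coordinate, and so of every coordinate. Averaging this point over all permutations would give $(k\alpha+\gamma)/(k+1)\ge\alpha$, that is, $\alpha\le\gamma$. The point would then minimize every coordinate over $\cC$, and so would the points of $\cS$ of which it is a convex combination. This contradicts nontriviality.

In particular, $\cC_2$ is not contained in the diagonal. It does contain two distinct diagonal points, because the loss is not symmetric. So $\cC_2$ has nonempty interior.

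Let $\psi(\alpha)=\min\{\gamma:(\alpha,\gamma)\in\cC_2\}$. This is a continuous convex function on a compact interval, and by the above it is not minimized at the left endpoint. Hence there is an interior point $\alpha$ at which $\psi$ is differentiable with $\psi'(\alpha)<0$. Choose $\eta$ with $\eta_1=\dots=\eta_k$ and $\eta_{\ac}=1/(1-\psi'(\alpha))\in(0,1)$. Then $v=(\alpha,\psi(\alpha))$ satisfies $\ip{\eta}{v}=H(\eta)$.

Since $\alpha$ is interior and $\cC_2$ has nonempty interior, $(\alpha,\psi(\alpha)+\xi)\in\cC_2$ for some $\xi>0$. Choose $\zeta>0$ so small that
\[
0<\eta_{\ac}\big(\psi(\alpha)-\psi(\alpha+\zeta)\big)\le(1-\eta_{\ac})\xi .
\]
Put $\mu_y=(\alpha,\psi(\alpha)+\xi)$ for $y\le k$ and $\mu_{\ac}=(\alpha+\zeta,\psi(\alpha+\zeta))$. Then $\mu_y\ge v$ for $y\le k$ and $\bar\mu\ge v$ coordinatewise, so this is a mask for $\rho=0$. Its cost is $(1-\eta_{\ac})\alpha+\eta_{\ac}\psi(\alpha+\zeta)<H(\eta)$. Lemma~\ref{lem:dual} and Eq.~\eqref{eq:pos} give $\Delta_0(\theta)>0$.\qed

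\section{Proof of Theorem~\ref{thm:ce}}\label{app:ce}
Let $\iota=e^{-M}$. Write $\mathrm{Ent}$ for the Shannon entropy and $h_2$ for the binary entropy.

\paragraph{Upper bound.}
Take $a_y=e_y$ and $b=0$, so that $G(\eta,\omega)\le H(\eta)-H(\eta-\eta_{\ac}e_{\ac})$. The prediction $p_y=(1-(k+1)\iota)\eta_y+\iota$ shows that $H(\eta)\le\mathrm{Ent}(\eta)-\log(1-(k+1)\iota)$. Gibbs' inequality shows that $H(\eta-\eta_{\ac}e_{\ac})\ge\mathrm{Ent}(\eta)-h_2(\eta_{\ac})$. By concavity of $h_2$,
\[
\Delta_0(\theta)\le h_2(\theta)-\log(1-(k+1)\iota).
\]

\paragraph{Lower bound.}
Let $\eta=\theta e_1+(1-\theta)e_{\ac}$. For $r\in[\iota,1-k\iota]$, let $\ell^{r}$ be the loss vector of the prediction with $p_{\ac}=r$ and $p_2=\dots=p_k=\iota$. Take $M$ large, put $r=e^{-\theta M/2}$, and set
\[
v=\ell^{r},\qquad\mu_{\ac}=\ell^{1-k\iota},\qquad\mu_1=(1-r)\ell^{\iota}+r\mu_{\ac},\qquad\mu_y=v\quad(2\le y\le k).
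\]
We check that $\mu_1\ge v$ and $\bar\mu\ge v$. In coordinates $2,\dots,k$, all three vectors equal $M$. In coordinate $\ac$, both $\mu_1$ and $\bar\mu$ are at least $\theta(1-r)M\ge\theta M/2=v_{\ac}$. In coordinate $1$, both are at least $rM$, while $v_1\le-\log(1-kr)\le2kr\le rM$. So this is a mask.

Its cost is at most $rM-\log(1-k\iota)$, which tends to zero. Since $H(\eta)\ge h_2(\theta)$, Lemma~\ref{lem:dual} gives $\Delta_0(\theta)\ge\Gamma_0(\eta)\ge h_2(\theta)-o(1)$.\qed

\section{Proof of Proposition~\ref{prop:convex}}\label{app:convex}
Index all $n+m$ instances by $i$. Let $\gamma_i=\theta/n$ for the labeled ones and $\gamma_i=1/m$ for the unlabeled ones. Put $\Psi(f)=\sum_i\gamma_i\log\sum_y\exp f_y(x_i)$, and let $D_\Psi$ be its Bregman divergence as a function of the scores. This divergence is a weighted sum of Kullback--Leibler divergences between softmax outputs, so $0\le D_\Psi\le2\log(1/\iota)$ on $\cF$. The URE is convex in the scores, because its labeled terms are linear.

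Obtain $f_0$ from an arbitrary call. Given $f_t$, call the trainer with $\iota$ times the weights of Eq.~\eqref{eq:ure}, plus $\gamma_i\,\mathrm{softmax}(f_t(x_i))$ on instance $i$. All these weights are non-negative. Up to a constant, the objective is $\iota\widehat R_{\mathrm{LAC}}(f)+D_\Psi(f,f_t)$. For the answer $f_{t+1}$ and every $f\in\cF$, convexity and first-order optimality give
\begin{align*}
\iota\big(\widehat R_{\mathrm{LAC}}(f_{t+1})-\widehat R_{\mathrm{LAC}}(f)\big)&\le\ip{\nabla\Psi(f_{t+1})-\nabla\Psi(f_t)}{f-f_{t+1}}\\
&=D_\Psi(f,f_t)-D_\Psi(f,f_{t+1})-D_\Psi(f_{t+1},f_t).
\end{align*}
Taking $f=f_t$ shows that $\widehat R_{\mathrm{LAC}}(f_t)$ does not increase. Summing over $t=0,\dots,T-1$ then proves the bound for $f_T$.\qed

\end{document}
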